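# Exact uniform rates of kNN regressors for diffusion curves in the supremum norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the uniform stochastic error of the functional kNN regressor when the covariate is a diffusion with unit diffusion coefficient, or a periodic Gaussian process with polynomial spectrum. Distances are measured in the supremum norm, responses are bounded and non-degenerate, and the error is taken over Hölder or Sobolev balls, including the Cameron–Martin ball. Entropy acts at a logarithmic scale, and box and continuous kernels can have different rates. For diffusions, uniform consistency on the Cameron–Martin ball with $k/n\to0$ holds if and only if $k/(\log n)^{3/2}\to\infty$. An upper bound is also given for log-concave designs of exponential type in any separable Banach space.

*Keywords:* Functional data analysis; kNN regression; Uniform consistency; Lower bounds; Small ball probabilities

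## 1. Introduction

In finite dimension, uniformity is cheap for nearest neighbour smoothers. The stochastic error of an average over $k$ neighbours has order $k^{-1/2}$ at one point, and a supremum over all points costs at most a factor $\sqrt{\log n}$ (see Devroye (1978) for uniform consistency and Jiang (2019) for rates). The reason is that Euclidean balls form a Vapnik–Chervonenkis class.

This argument is lost when the data are curves. Building on Ferraty et al. (2010), Kudraszow and Vieu (2013) replaced it by a covering argument. On a set $S$ with entropy $\psi_S$, and for a small ball function $\phi$, they obtained the uniform rate
$$\phi^{-1}(k/n)^b+\sqrt{\psi_S(\log n/n)/k},\tag{1.1}$$
for both box and continuous kernels. They mention diffusions, the supremum norm and the Cameron–Martin ball among their examples. When these three are combined, however, $\psi_S(\log n/n)$ has order $n/\log n$, and their conditions $\psi_S(\log n/n)<k/\log n$ and $k/n\to0$ cannot both hold. Later work gave further upper bounds, uniformly in $k$ (Kara-Zaitri et al., 2017) or under spatial dependence (Bouka, 2026). The lower bounds of Mas (2012) and Chagny and Roche (2016) concern a single curve, so they do not measure the cost of uniformity.

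Our aim is to find the true second term in (1.1). Theorem 2 does so, up to constants, for diffusions with unit diffusion coefficient and for periodic Gaussian processes, in the supremum norm and with bounded non-degenerate responses. For a diffusion and a Hölder ball of order $s>1/2$, put $\rho=\min\{1,(\log(n/k))^{3/(2s)}/k\}$. The expected uniform stochastic error then has the following order.

| | $1/2<s<1$ | $s=1$, or Cameron–Martin ball | $s>1$ |
|---|---|---|---|
| continuous kernel | $\rho^{1/2}$ | $\rho^{1/2}$ | $\rho^{1/2}$ |
| box kernel | $\rho^{s/(1+s)}$ | $\rho^{1/2}\log^{3/4}(e/\rho)$ | $\rho^{1/2}$ |

So a power of $\log n$ neighbours is necessary and sufficient for uniform consistency, and the choice of kernel can change the power of $k$ in the rate. The exponent $3/4$ is the one found by Leighton and Shor (1989) for matchings in the plane. The results are stated in Section 3 and proved in Section 4. Section 5 draws some consequences.

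## 2. The functional setting

### 2.1. General notations

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$, where $(\mathcal F,\|\cdot\|)$ is a separable Banach space. We write $\mu$ for the law of $X$ and $B(x,r)$ for closed balls. For a nonempty compact set $S\subset\mathcal F$, $\psi_S(\varepsilon)$ is the logarithm of the least number of balls of radius $\varepsilon$ that cover $S$.

The letters $c,C$ stand for positive constants whose value may vary. They may depend on the model, but never on $n$ or $k$. The symbol $\asymp$ means equality up to such constants.

### 2.2. The model and the estimate

For a known Borel link $L$, the target is $m(x)=E[L(Y)\mid X=x]$. Let $H(x)$ be the $k$th smallest of the distances $\|X_i-x\|$. With the convention $0/0=0$, the estimate is
$$\widehat m(x)=\frac{\sum_i K(\|X_i-x\|/H(x))\,L(Y_i)}{\sum_i K(\|X_i-x\|/H(x))}.$$
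Let $\overline m(x)$ be the same ratio with $m(X_i)$ in place of $L(Y_i)$. The stochastic error and the total error are
$$V_n=\sup_{x\in S}|\widehat m(x)-\overline m(x)|,\qquad R_n=\sup_{x\in S}|\widehat m(x)-m(x)|.$$

## 3. Exact rates of uniform consistency

### 3.1. The hypotheses

**(H1)** The law $\mu$ has a density with respect to a log-concave probability measure $\gamma$. On bounded sets, this density is bounded above and away from zero. For some $p>0$, uniformly in $x\in S$,
$$g_x(r):=-\log\gamma(B(x,r))\asymp r^{-p}\quad\text{as }r\to0.$$

**(H2)** For some $b\in(0,1]$, $|m(x)-m(y)|\le C\|x-y\|^b$ for all $x\in S$ and $y\in\mathcal F$.

**(H3)** (H3a) $|L(Y)|\le C$. (H3b) $\operatorname{Var}(L(Y)\mid X)\ge c$.

**(H4)** The kernel $K$ is nonincreasing and Lipschitz on $[0,1]$, and vanishes on $(1,\infty)$. Either $K(1)>0$ (*box kernel*) or $K(u)\asymp1-u$ on $[0,1]$ (*continuous kernel*).

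**(H5)** For some $s>0$, $\psi_S(\varepsilon)\le C\varepsilon^{-1/s}$ for $\varepsilon\le1$.

The exact rates concern $\mathcal F=C[0,1]$ with the supremum norm, in one of two situations.

**(A)** $X$ solves $dX_t=\beta(X_t)\,dt+dW_t$, $X_0=0$, where $\beta$ has a bounded continuous derivative. The set $S$ consists of the functions vanishing at $0$ in the unit ball of either the Hölder space $C^s$, $s>1/2$, or the Sobolev space $W_2^s$, $s\ge1$. For $s=1$, $C^s$ means Lipschitz.

**(B)** $X_t=\sum_{j\ge0}\sqrt{\lambda_j}\,(\xi_j\cos2\pi jt+\xi_j'\sin2\pi jt)$, with independent standard normal coefficients and $\lambda_j\asymp(1+j)^{-2\alpha-1}$, $\alpha>0$. The set $S$ is the unit ball of the periodic Sobolev space $W_2^s$, $s\ge\alpha+1/2$.

The Cameron–Martin space $(\mathbb H,|\cdot|)$ corresponds to $W_2^1$ in (A) and to $W_2^{\alpha+1/2}$ in (B). Replacing the norm that defines $S$ by an equivalent one only affects constants.

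**Remark 1.** Both situations satisfy (H1) and (H5). We have $\psi_S(\varepsilon)\asymp\varepsilon^{-1/s}$ (Kolmogorov and Tikhomirov, 1959; Birman and Solomjak, 1967), and Gaussian measures are log-concave (Borell, 1974).

In (A), take for $\gamma$ the Wiener measure, so that $p=2$. The Girsanov density $\exp\{\int_0^{y(1)}\beta-\frac12\int_0^1(\beta^2+\beta')(y(t))\,dt\}$ has the required bounds. In (B), take $\gamma=\mu$. The link between entropy and small balls (Kuelbs and Li, 1993; Li and Linde, 1999) gives $g_0(r)\asymp r^{-1/\alpha}$, so that $p=1/\alpha$.

Anderson's inequality gives $g_x\ge g_0$ for every $x$. With the Cameron–Martin formula (see Bogachev (1998)), it yields
$$g_0\le g_x\le g_0+|x|^2/2,\qquad x\in\mathbb H.\tag{3.1}$$
This proves (H1) when $S$ is bounded in $\mathbb H$. The only other case is (A) with $s<1$. There, linear interpolation of $x$ with a mesh of order $r^{1/s}$ gives $\tilde x$ with $\|x-\tilde x\|\le r/2$ and $|\tilde x|^2\le Cr^{2-2/s}\le Cr^{-2}$. It remains to note that $g_x(r)\le g_{\tilde x}(r/2)$.

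### 3.2. Main results

Put
$$\ell=\log(n/k),\qquad h=\ell^{-1/p},\qquad\Delta=h/\ell,\qquad N=\Delta^{-1/s}=\ell^{(1+1/p)/s}.$$
We always assume $2\le k\le q_0n$, where $q_0>0$ is a sufficiently small constant. Thus $\ell$ and $N$ are large. For $0<\rho\le1$, define, for box and continuous kernels respectively,
$$\overline v(\rho)=\begin{cases}\rho^{1/2},&s>1,\\ \rho^{1/2}\log(e/\rho),&s=1,\\ \rho^{s/(1+s)},&s<1,\end{cases}\qquad\qquad\overline v(\rho)=\begin{cases}\rho^{1/2},&s>1/2,\\ \rho^{1/2}\log(e/\rho),&s=1/2,\\ \rho^{s},&s<1/2.\end{cases}$$
Set $\overline v(\rho)=1$ for $\rho>1$. We begin with the general upper bound.

**Theorem 1.** *Assume* (H1), (H2), (H3a), (H4) *and* (H5). *For every $z\ge N$, with probability at least $1-Ce^{-z}$,*
$$V_n\le C\,\overline v(z/k)\qquad\text{and}\qquad R_n\le C\{h^b+\overline v(z/k)\}.$$
*The constants do not depend on $z$. In particular, $EV_n\le C\,\overline v(N/k)$.*

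Let $v=\overline v$, except that for a box kernel and $s=1$ we set
$$v(\rho)=\rho^{1/2}\log^{3/4}(e/\rho),\qquad0<\rho\le1.$$
The next theorem is our main result.

**Theorem 2.** *Assume* (A) *or* (B), *together with* (H2)–(H4). *Then Theorem 1 holds with $v$ in place of $\overline v$, and for all $2\le k\le q_0n$,*
$$EV_n\asymp v(N/k),\qquad c\,v(N/k)\le ER_n\le C\{h^b+v(N/k)\}.$$
*If $m(x)=\min(1,\|x\|^b)$, then $ER_n\asymp h^b+v(N/k)$.*

### 3.3. Comments on the results

*On the hypotheses.* Condition (H1) asks for no factorization of the small ball probabilities. By a packing argument, it already implies (H5) with $s=1/p$. If $\gamma$ is centred Gaussian with $g_0(r)\asymp r^{-p}$, then $\limsup_{r\to0}g_x(r)/g_0(r/2)\le2$ for $\gamma$-almost every $x$ (see Dereich and Lifshits (2005)). So (H1) holds on compact sets of probability arbitrarily close to one. For diffusions, Theorem 1 gives uniform consistency on these sets when $k/(\log n)^3\to\infty$ and $k/n\to0$. Condition (H3a) covers the indicator links used for conditional distribution functions.

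*On the rates of convergence.* The radius $H(x)$ has order $h$, but most neighbours lie within a distance of order $\Delta$ from the boundary of the ball. In Theorem 2 we have $N\asymp\psi_S(\Delta)$. So for continuous kernels the second term of (1.1) becomes exact once $\log n/n$ is replaced by $\Delta$. For box kernels this is true only when $s>1$.

The lower bound $c\,v(N/k)$ holds for every regression operator and every noise law allowed by (H2)–(H3). When $k$ is a power of $n$, the worst-case bias $h^b$ dominates it. Still, $V_n$ is the relevant error for inference on $\overline m$, and for testing whether $m$ is constant. For $k=n^a$ with $0<a<1$, on the Cameron–Martin ball in (A), $EV_n$ has order $(\log n)^{3/2}/\sqrt k$ with a box kernel and $(\log n)^{3/4}/\sqrt k$ with a continuous one.

*On the method.* Heuristically, a sample curve near the boundary of a ball acts like one point in the plane, given by the time and the height of its largest deviation from the centre. Moving the centre moves a graph through these points. The exponents for box kernels are those known for empirical processes indexed by planar subgraphs (Dudley, 1982; Leighton and Shor, 1989). We borrow the multiscale construction of Leighton and Shor and the ellipsoid argument of Talagrand (1994). Our task is to establish the estimates that make them apply to nearest neighbours of curves.

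## 4. Proofs

Write $\varepsilon_i=L(Y_i)-m(X_i)$ and $Z(f)=\sum_if(X_i)\varepsilon_i$. Put
$$w_{x,r}(y)=K(\|y-x\|/r)\quad\text{(box)},\qquad w_{x,r}(y)=\frac r\Delta K(\|y-x\|/r)\quad\text{(continuous)}.$$
In the second case $w_{x,r}(y)\asymp(r-\|y-x\|)_+/\Delta$. With $w_i(x)=w_{x,H(x)}(X_i)$ and $D(x)=\sum_iw_i(x)$, we have
$$\widehat m(x)-\overline m(x)=Z(w_{x,H(x)})/D(x).$$
The *count* of a set is the number of $X_i$ that it contains. A count $T$ with mean $\lambda$ satisfies the Chernoff bounds $P(T\ge t)\le(e\lambda/t)^t$ and $P(T\le\lambda/2)\le e^{-\lambda/8}$.

### 4.1. Two general lemmas

**Lemma 3.** *Assume* (H1). *For $x\in S$, the equation $\gamma(B(x,h_x))=k/n$ defines a $1$-Lipschitz function $x\mapsto h_x$ with $h_x\asymp h$, and*
$$n\mu(B(x,h_x-u\Delta))\le Cke^{-cu}\ \ (u\ge0),\qquad n\mu(B(x,h_x+u\Delta))\ge cke^{cu}\ \ (0\le u\le\ell).\tag{4.1}$$
*For fixed $A$, large $\ell$, and $r<r'$ within $A\Delta$ of $h_x$,*
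$$n\mu(B(x,r))\asymp k,\qquad n\mu(B(x,r')\setminus B(x,r))\asymp k(r'-r)/\Delta,\tag{4.2}$$
*with constants depending on $A$. The same bounds hold for $\gamma$.*

**Proof.** By log-concavity, $g_x$ is convex. For small $r$ and a large constant $\Lambda$, its one-sided derivatives therefore satisfy
$$cr^{-1-p}\le\frac{g_x(r)-g_x(\Lambda r)}{(\Lambda-1)r}\le-g_x'(r)\le\frac{2g_x(r/2)}r\le Cr^{-1-p}.$$
So $g_x(h_x)=\ell$ has a unique solution, and $h_x\asymp h$. The Lipschitz property follows from $B(x,r)\subset B(x',r+\|x-x'\|)$.

Since $\Delta=h^{1+p}$, we have $-g_x'\ge c/\Delta$ on $(0,h_x+h]$. This gives (4.1) for $\gamma$. Within $A\Delta$ of $h_x$, we have $-g_x'\asymp1/\Delta$ and $g_x=\ell+O(1)$, which gives (4.2) for $\gamma$. Finally, $\mu\asymp\gamma$ on bounded sets. □

For a constant $A$, let
$$\Theta=\{(x,r):x\in S,\ |r-h_x|\le A\Delta\},$$
with the distance $(\|x-x'\|+|r-r'|)/\Delta$. By (H5) and Lemma 3, for $u\le1$ the set $\Theta$ has a $u$-net with at most $\exp(CNu^{-1/s})$ points.

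**Lemma 4.** *Assume* (H1), (H4) *and* (H5). *There are constants $A,C_0$ such that, if $k\ge C_0N$, then with probability at least $1-3e^{-k}$,*
$$(x,H(x))\in\Theta\quad\text{and}\quad D(x)\ge ck\qquad\text{for all }x\in S.$$

**Proof.** By (4.1), we can choose $A$ so that the mean count of $B(x,h_x+(A-2)\Delta)$ is at least $24k$ and that of $B(x,h_x-(A-2)\Delta)$ is at most $e^{-4}k$. Then, for each $x\in S$ and without any lower bound on $k$,
$$P(|H(x)-h_x|>(A-2)\Delta)\le2e^{-3k}.\tag{4.3}$$
Apply this on a $\Delta$-net of $S$. Since $H(x)-h_x$ is $2$-Lipschitz, the first property follows.

Next choose a constant $\eta>0$ so small that, for $(x,r)\in\Theta$, the shell $\{y:|\,\|y-x\|-r|\le2\eta\Delta\}$ has mean count at most $e^{-7}k/2$. Its count is then below $k/2$, except with probability $e^{-3k}$. Apply this on an $\eta$-net of $\Theta$. For every $x\in S$, at least $k/2$ observations then lie in $B(x,H(x)-\eta\Delta)$, and each of them has weight at least $c$.

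The total failure probability is at most $3e^{CN-3k}$. □

### 4.2. Proof of Theorem 1

The errors are bounded, so we may assume $k\ge C_0z$. On the event of Lemma 4, (H2) gives $\sup_S|\overline m-m|\le Ch^b$. It is therefore enough to prove that, with probability at least $1-Ce^{-z}$,
$$\sup_{\theta\in\Theta}|Z(w_\theta)|\le Ck\,\overline v(z/k).\tag{4.4}$$

We use Bernstein's inequality in the following form. Given $z'\ge1$ and at most $e^{Cz'}$ functions $f$, with probability at least $1-2e^{-z'}$ they all satisfy
$$|Z(f)|\le C\Big\{\Big(z'n\int f^2d\mu\Big)^{1/2}+z'\sup|f|\Big\}.\tag{4.5}$$
The bound $C(\sqrt{kz'}+z')$ holds in the same way if $n\int|f|^ld\mu\le C^l\,l!\,k$ for all integers $l\ge2$.

Put $z_j=2^jz$ and $u_j=2^{-js}$. For $\theta\in\Theta$, let $\theta_j$ be a closest point in a $u_j$-net with at most $e^{Cz_j}$ points. We chain from $\theta_0$ to $\theta_J$, using (4.5) with $z'=z_j$ on the $j$th link. The failure probabilities add up to at most $Ce^{-z}$.

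(a) *Continuous kernels.* By (4.1) and (4.2), $w_{\theta_0}$ satisfies the moment condition above, so $|Z(w_{\theta_0})|\le C\sqrt{kz}$. The map $(r,d)\mapsto rK(d/r)$ is Lipschitz. Hence $w_{\theta_j}-w_{\theta_{j-1}}$ is bounded by $Cu_j$ and vanishes outside a ball of mean count at most $Ck$.

Let $J$ be the largest integer with $z_J\le k$. For $j\le J$, the $j$th link contributes at most $Cu_j\sqrt{kz_j}$. The remainder $|Z(w_\theta-w_{\theta_J})|$ is at most $Cu_J$ times the count of such a ball, which depends only on $\theta_J$. By the Chernoff bound, all these counts are at most $Ck$, except with probability $e^{-z}$. Since $k\asymp z_J$, we get
$$\sup_\Theta|Z(w_\theta)|\le C\sqrt{kz}\sum_{j=0}^J2^{j(1/2-s)},\qquad2^J\asymp k/z.$$
This is (4.4). The argument used only that $K$ is Lipschitz on $[0,\infty)$ and vanishes on $[1,\infty)$.

(b) *Box kernels.* Write $K=K(1)1_{[0,1]}+K_0$. Step (a) applies to $K_0$, and its bound is at most a constant times the one now required. So only the indicators of the balls $B_\theta=B(x,r)$ remain.

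We have $|Z(1_{B_{\theta_0}})|\le C\sqrt{kz}$. The set $B_\theta\triangle B_{\theta_j}$ lies in a shell of width $2u_j\Delta$ that depends only on $\theta_j$. By (4.2), this shell has mean count at most $Cku_j$.

Let $J$ now be the largest integer with $z_J\le ku_J$. For $j\le J$, the $j$th link contributes at most $C\sqrt{ku_jz_j}$. Except with probability $e^{-z}$, all shells of level $J$ have count at most $Cku_J\asymp\sqrt{ku_Jz_J}$, and this bounds the remainder. Hence
$$\sup_\Theta|Z(1_{B_\theta})|\le C\sqrt{kz}\sum_{j=0}^J2^{j(1-s)/2},\qquad2^{J(1+s)}\asymp k/z,$$
which is (4.4).

Bounds in expectation follow by integrating over $z$, since $\overline v(t\rho)\le Ct\,\overline v(\rho)$ for $t\ge1$. □

### 4.3. The time of the largest deviation

From now on we assume (A) or (B). Let $G$ have law $\gamma$, and let $\tau(y)$ be the first time at which $|y(t)|=\|y\|$. Let $\nu$ be the probability measure on $[0,1]$ with density $\frac12(1-t)^{-1/2}$, and write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

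**Lemma 5.** *For almost every $r\le1$, the law of $\tau(G)$ given $\|G\|=r$ lies between $c\,1_{[1/4,3/4]}(t)\,dt$ and $C\nu(dt)$.*

**Proof.** In (B), consider the continuous Gaussian process $\varsigma G(t)$, indexed by $t$ in the circle and $\varsigma=\pm1$. Its increments between distinct indices have positive variance, so it has almost surely a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). By stationarity, $\tau(G)$ is then uniform and independent of $\|G\|$.

In (A), let $T_r$ be the exit time of Brownian motion from $(-r,r)$, let $q_r$ be its density, and put $\lambda(r)=\pi^2/(8r^2)$. We use two classical facts (see Borodin and Salminen (2002)). First, $q_r(t)=r^{-2}q_1(t/r^2)$, where $q_1(t)e^{\pi^2t/8}$ is positive and continuous, with limits $0$ at zero and $\pi/2$ at infinity. Second, for a motion started at $r$,
$$P_r(T_{r+\eta}>u)=\frac4\pi\sum_{j\text{ odd}}\frac1j\sin\Big(\frac{j\pi\eta}{2(r+\eta)}\Big)e^{-j^2\lambda(r+\eta)u}.$$
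Put $U_r(u)=(2/r)\sum_{j\text{ odd}}e^{-j^2\lambda(r)u}$. The last probability, divided by $\eta$, is at most $U_{r+\eta}(u)$ and tends to $U_r(u)$ as $\eta\to0$, locally uniformly in $r$. For $r,u\le1$,
$$2r^{-1}e^{-\lambda(r)u}\le U_r(u)\le Cr^{-1}u^{-1/2}e^{-\lambda(r)u}.$$

Let $f$ be continuous with compact support in $[0,1]\times(0,\infty)$. By continuity of the paths,
$$Ef(\tau(G),\|G\|)=\lim_{\eta\to0}\sum_{r\in\eta\mathbb N}E[f(T_r,r);\,T_r\le1<T_{r+\eta}].$$
The strong Markov property and dominated convergence now show that $(\tau(G),\|G\|)$ has density $q_r(t)U_r(1-t)$. For $r\le1$, this density is at most $Cr^{-3}e^{-\lambda(r)}(1-t)^{-1/2}$. It is at least $cr^{-3}e^{-\lambda(r)}$ when $t\ge1/4$. The lemma follows. □

In case (A), this proof and (4.2) also show that, for $r=h_0+O(\Delta)$ and $t\in[1/4,1]$,
$$q_r(t)\,r^{-1}e^{-\lambda(r)(1-t)}\asymp r^{-3}e^{-\lambda(r)}\asymp k/(n\Delta).\tag{4.6}$$

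For $x\in\mathbb H$, let $\langle x,\cdot\rangle$ be the associated Gaussian linear functional. The Cameron–Martin formula reads
$$E\Psi(G-x)=E\big[\Psi(G)e^{-\langle x,G\rangle-|x|^2/2}\big].$$
By (3.1), Lemma 3 applies to any fixed ball of $\mathbb H$, and $h_x=h_0+O(\Delta)$ on such a ball. Thus, if $|x|\le C$ and $Q=\{y:r<\|y\|\le r'\}$ with $r,r'=h_0+O(\Delta)$, then
$$\int_Qe^{\langle x,y\rangle}\gamma(dy)=e^{|x|^2/2}\gamma(Q-x)\le C\gamma(Q).\tag{4.7}$$

**Lemma 6.** *If $|x|,|x'|\le C$ and $r=h_0+O(\Delta)$, then*
$$n\mu(B(x,r)\triangle B(x',r))\le Ck\,\|x-x'\|_\nu/\Delta.$$

**Proof.** Put $d=x'-x$ and $x_u=x+ud$ for $u\in[0,1]$. The function $u\mapsto\|G-x_u\|$ is convex. At each $u$, evaluation at the time $\tau(G-x_u)$, with the appropriate sign, gives a supporting line. So the derivative, where it exists, has absolute value $|d(\tau(G-x_u))|$.

Let $F$ equal $1$ on $[0,r]$, vanish beyond $r+\eta$, and be linear in between. Let $Q=\{y:r<\|y\|\le r+\eta\}$. Integrating in $u$ and using the Cameron–Martin formula, we get
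$$E\big|F(\|G-x'\|)-F(\|G-x\|)\big|\le\frac1\eta\int_0^1E\big[|d(\tau(G))|\,e^{-\langle x_u,G\rangle};\,G\in Q\big]\,du.$$
By the Cauchy–Schwarz inequality, Lemma 5 and (4.7), the right side is at most $C\|d\|_\nu\gamma(Q)/\eta$. By (4.2), this is at most $Ck\|d\|_\nu/(n\Delta)$. Let $\eta\to0$ and compare $\mu$ with $\gamma$. □

### 4.4. Proof of Theorem 2: upper bound

Only the case of a box kernel with $s=1$ goes beyond Theorem 1. Here $S$ is bounded both in $W_2^1$ and in $\mathbb H$. We need the following form of the ellipsoid theorem of Talagrand (1994).

**Lemma 7.** *There are maps $\pi_j:S\to S$, $j\ge0$, such that $\pi_j$ takes at most $\exp(C2^j)$ values and*
$$\sum_{j\ge0}\big(2^j\|x-\pi_jx\|_\nu\big)^2\le C\qquad\text{for all }x\in S.$$

**Proof.** Use the Hilbert norm $\|y\|_*^2=y(0)^2+\int\dot y^2$. Let $\mathcal P_l$ split $[0,1]$ into $2^l$ intervals of equal $\nu$-mass. Their lengths are at most $2^{1-l}$. Successive linear interpolations on these partitions give an orthogonal decomposition $x=\sum_{l\ge0}x_l$, where $x_l$ lies in a space $E_l$ of dimension at most $2^{l+1}$. For $l\ge1$, the elements of $E_l$ vanish at the nodes of $\mathcal P_{l-1}$. The Cauchy–Schwarz inequality on each interval then gives $\|y\|_\nu\le C2^{-l}\|y\|_*$ on $E_l$, and this also holds for $l=0$.

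Let $c_l$ be the least power of $2$ that is at least $\max(\|x_l\|_*,2^{-l})$. It takes at most $l+C$ values, and $\sum_lc_l^2\le C$. For $l\le j$, replace $x_l$ by a closest point in a fixed minimal $4^{l-j}c_l$-net of the ball of radius $c_l$ in $E_l$. Discard the terms with $l>j$, and call the result $\tilde x$.

The logarithm of the number of possible $\tilde x$ is at most
$$\sum_{l\le j}\big\{\log(l+C)+2^{l+1}\log(3\cdot4^{j-l})\big\}\le C2^j.$$
Moreover, $2^j\|x-\tilde x\|_\nu\le C\sum_l2^{-|j-l|}c_l$. By Young's inequality, this sequence has bounded $\ell^2$ norm in $j$. Take for $\pi_jx$ a point of $S$ closest to $\tilde x$ in $\|\cdot\|_\nu$, which at most doubles the error. □

Return to step (b) of Section 4.2, where now $4^J\asymp k/z$. Choose $j_0$ with $z\le2^{j_0}<2z$. For $\theta=(x,r)$, let $\theta_j'=(\pi_{j_0+j}x,r_j)$, where $r_j$ is $r$ rounded to a multiple of $4^{-j}\Delta$. All radii are $h_0+O(\Delta)$, so $\theta_j'$ takes at most $e^{Cz_j}$ values. Since $1/\Delta=N\le2^{j_0}$, Lemma 6 and (4.2) give
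$$n\mu(B_\theta\triangle B_{\theta_j'})\le Ck2^{-j}e_j,\qquad e_j=2^{j_0+j}\|x-\pi_{j_0+j}x\|_\nu+2^{-j}.$$
By Lemma 7, $\sum_je_j^2\le C$.

Chain through $\theta_0',\dots,\theta_J'$, and then pass to the net point $\theta_J$ of Section 4.2. The last link and the remainder each contribute at most $C\sqrt{kz}$, as they did there. By (4.5) and Hölder's inequality, with probability at least $1-Ce^{-z}$, for all $\theta\in\Theta$,
$$|Z(1_{B_\theta})|\le C\sqrt{kz}\Big(1+\sum_{j=0}^Je_j^{1/2}\Big)+Cz_J\le C\sqrt{kz}\,(J+1)^{3/4}.$$
This is (4.4) with $v$ in place of $\overline v$, and the upper bounds follow as before. □

### 4.5. Proof of Theorem 2: lower bound

(a) *A tree of curves.* Take integers $J\ge1$ and $M\ge8$, and a number $\delta\in(0,1]$. For $1\le j\le J$, put
$$M_j=4^{j-1}M,\qquad\delta_j=4^{1-j}\delta,\qquad a_j=\delta_j\Delta.$$
For a small constant $c_1$, we assume one of the following:
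$$\text{(T1)}\quad J=1,\ \ M\le c_1N\delta^{-1/s};\qquad\qquad\text{(T2)}\quad s=1,\ \ \delta=J^{-1/2},\ \ M\le c_1N.$$

Split $[1/4,3/4]$ into $M_j$ equal *cells* of level $j$, and call the middle half of a cell its *plateau*. Fix a bump $\omega:[0,1]\to[0,1]$ that vanishes at the endpoints and equals $1$ on $[1/4,3/4]$. Under (T1), take $\omega$ smooth with compact support in $(0,1)$. Under (T2), take it linear on the two outer quarters. By the Varshamov–Gilbert bound, there is a set $\Sigma_j\subset\{-1,1\}^{M_j}$ with at least $e^{M_j/8}$ elements, any two of which differ in at least $M_j/4$ places.

To $(\sigma_1,\dots,\sigma_J)\in\prod_j\Sigma_j$ we attach the curve $x=f_1+\dots+f_J$. On the $i$th cell of level $j$, the function $f_j$ is $6a_j\sigma_{j,i}$ times the rescaled bump if the cell is *active*. It is zero elsewhere. Under (T1), all cells are active. Under (T2), $f_1+\dots+f_{j-1}$ has constant slope on each cell of level $j$, and the cell is active if this slope is at most $1/4$ in absolute value.

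These curves belong to $S$ when $c_1$ is small. Under (T1), their Hölder or Sobolev norm is at most $Ca_1M^s\le Cc_1^s$. Under (T2), each $f_j$ has slopes at most $48a_jM_j\le48c_1/\sqrt J$, so the slope of $x$ never exceeds $1/2$. Also, under (T2) the derivatives $\dot f_j$ are orthogonal, so their partial sums have $L^2$ norm at most $48c_1$. By Chebyshev's inequality, at most $M_j/8$ cells of level $j$ are inactive.

Let $\mathcal T$ be this family of curves. Then $\log\#\mathcal T\le2M_J$, and $\|x\|\le8\delta\Delta$ on $\mathcal T$.

Suppose that the labels of $x,x'\in\mathcal T$ first differ at level $j$. Put $a=a_j$, and let $x_0=f_1+\dots+f_{j-1}$ be their common part. At least $M_j/8$ active cells carry opposite signs, and later levels change each curve by at most $2a$. On the plateau of each such cell there is therefore a sign $\varsigma$ with
$$\varsigma(x-x_0)\ge4a,\qquad\varsigma(x'-x_0)\le-4a.\tag{4.8}$$
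Call these plateaus *good*. Their total length is at least $1/32$.

(b) *Separation of the balls.* For such a pair and for $r=h_0+O(\Delta)$, we claim that
$$E_r=\{y:\|y-x\|\le r-a,\ \|y-x'\|\ge r+a\}\quad\text{satisfies}\quad n\mu(E_r)\ge ck\delta_j.\tag{4.9}$$
It is enough to prove this for $\gamma$.

Suppose first that $S$ is bounded in $\mathbb H$. Let $Q=\{y:r-2a<\|y\|\le r-a\}$. Let $Q'$ be the set of $y\in Q$ such that $\tau(y)$ lies in a good plateau and $y(\tau(y))$ has the sign $\varsigma$ of that plateau. Lemma 5 and the symmetry $y\mapsto-y$ give $\gamma(Q')\ge c\gamma(Q)$. Evaluating at $\tau(y)$ and using (4.8), we see that $x+Q'\subset E_r$. By the Cauchy–Schwarz inequality and (4.7),
$$\gamma(Q')^2\le\int_{Q'}e^{-\langle x,y\rangle}\gamma(dy)\int_Qe^{\langle x,y\rangle}\gamma(dy)\le C\gamma(x+Q')\,\gamma(Q).$$
Hence $\gamma(E_r)\ge c\gamma(Q)$, and (4.9) follows from (4.2).

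The remaining case is (A) with $1/2<s<1$. Here (T1) holds, so $x_0=0$, $\|x\|\le8a$, and $Ma^2\le c_1a^{2-1/s}\le1/8$. Thus $a^2$ is at most half the length of a plateau. Put $r'=r-9a$ and $T=T_{r'}$, and consider the Brownian paths $y$ with the following three properties.

1. The time $T$ lies in the first half of a good plateau, and $y(T)=\varsigma r'$.
2. For $0\le u\le a^2$, the increment $\varsigma\{y(T+u)-y(T)\}$ stays above $-2a$, has its maximum in $[6a,12a]$, and ends below $-a$.
3. The path stays in $(-r',r')$ from time $T+a^2$ to time $1$.

By (4.8), these paths lie in $E_r$. The exit sign is symmetric and independent of $T$. By the strong Markov property and scaling, the second property has a fixed positive conditional probability. The martingale $e^{\lambda(r')u}\cos(\pi W_u/(2r'))$, stopped on leaving $(-r',r')$, shows that the third has conditional probability at least $(a/r')e^{-\lambda(r')(1-T)}$. Integrating over $T$ with (4.6), we obtain $\gamma(E_r)\ge cka/(n\Delta)$. This is (4.9).

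(c) *Separation of the weights.* For a small constant $c_2$, assume that
$$M_J\le c_2k\delta_J,\qquad\delta_J\ge M_J^{-2}.\tag{4.10}$$
For a continuous kernel, assume also that $J=\delta=1$. We claim that, with probability at least $1/2$,
$$\sum_i(w_i(x)-w_i(x'))^2\ge ck\delta_j\quad\text{whenever }x,x'\in\mathcal T\text{ first differ at level }j,\tag{4.11}$$
$$\max_{x\in\mathcal T}D(x)\le Ck,\qquad\sum_i\max_{x\in\mathcal T}|w_i(x)-w_i(0)|^3\le Ck\delta.\tag{4.12}$$

By (4.3), we may work on the event $|H(0)-h_0|\le A\Delta$. Note that $|H(x)-H(0)|\le8\delta\Delta$ on $\mathcal T$.

Consider the sets $E_r$ for all ordered pairs in $\mathcal T$ and all $r\in a_j\mathbb Z$ within $(A+9)\Delta$ of $h_0$. By (4.10), there are at most $e^{CM_J}$ of them. By (4.9) and the Chernoff bound, each of them has count at least $ck\delta_j$, except with total probability $e^{CM_J-ck\delta_J}$. This probability is small when $c_2$ is small.

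Given a pair, order it so that $H(x')\le H(x)$, and choose the grid point with $r\le H(x)<r+a_j$. Every observation in $E_r$ has weight $0$ at $x'$ and weight at least $c$ at $x$. This proves (4.11).

For $x\in\mathcal T$ we have $w_i(x)\le C(C+(h_0-\|X_i\|)/\Delta)_+$. By Lemma 3, the sum of these majorants has mean at most $Ck$, so Markov's inequality gives the first part of (4.12). Next, (H4) gives
$$|w_i(x)-w_i(0)|\le C\,1\{|\,\|X_i\|-H(0)|\le16\delta\Delta\}+C\delta\,1\{\|X_i\|\le h_0+C\Delta\}.$$
The shell on the right is contained in one of at most $C/\delta$ fixed shells, each of mean count at most $Ck\delta$. By the Chernoff bound and (4.10), except with small probability, all these shells have count at most $Ck\delta$ and the ball has count at most $Ck$. This proves the second part of (4.12).

(d) *Gaussian comparison.* Condition on a design satisfying (4.11) and (4.12). Let $\zeta_i$ be independent centred normal variables with the same variances as the $\varepsilon_i$. Attach an independent standard normal variable $\zeta'_{\sigma_1,\dots,\sigma_j}$ to each node of the tree of labels, and put
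$$\Gamma_x=\sum_{j=1}^J\sqrt{k\delta_j}\,\zeta'_{\sigma_1,\dots,\sigma_j}.$$
If $x,x'$ first differ at level $j$, then $E(\Gamma_x-\Gamma_{x'})^2\le3k\delta_j$. By (H3b), (4.11) and the Sudakov–Fernique inequality,
$$E\max_{\mathcal T}\sum_iw_i(x)\zeta_i\ge c\,E\max_{\mathcal T}\Gamma_x\ge c\sum_{j=1}^J\sqrt{k\delta_jM_j}=cJ\sqrt{k\delta M}.$$
The second inequality comes from choosing the best child at each level.

We return to the true noise by Lindeberg's method applied to a smoothed maximum, as in Chatterjee (2005). Put $d_i(x)=w_i(x)-w_i(0)$. This centring does not change expected maxima. For $t>0$, the function
$$F(u)=t^{-1}\log\sum_{x\in\mathcal T}\exp\Big(t\sum_id_i(x)u_i\Big)$$
is within $2M_J/t$ of $\max_x\sum_id_i(x)u_i$, and $|\partial_i^3F|\le8t^2\max_x|d_i(x)|^3$. Replace the $\zeta_i$ by the $\varepsilon_i$ one at a time. By Taylor's formula and (4.12), $EF$ changes by at most $Ct^2k\delta$. With $t^3=M_J/(k\delta)$, the two expected maxima thus differ by at most $C(k\delta)^{1/3}M_J^{2/3}$.

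Dividing by the bound $Ck$ on $D(x)$ and averaging over the design, we obtain
$$E\max_{\mathcal T}|\widehat m-\overline m|\ge cJ\sqrt{\delta M/k}-C\delta^{1/3}(M_J/k)^{2/3}.\tag{4.13}$$
The constants do not depend on $J$, $M$ or $\delta$.

(e) *Choice of the parameters.* Let $\rho=\min(1,N/k)$, and let $\eta\le\min(c_1,c_2)$ be a small constant.

*Any kernel and any $s$.* Take $J=\delta=1$ and $M=\lfloor\eta k\rho\rfloor$. If $M\ge8$, then (T1) and (4.10) hold, and (4.13) gives
$$EV_n\ge(c-C\eta^{1/6})\sqrt{M/k}\ge c\rho^{1/2}.$$
If $M<8$, then $k$ is bounded, since $N$ is large. Almost surely $D(0)>0$ and at most $k$ weights are nonzero at $0$. So the bounded variable $\widehat m(0)-\overline m(0)$ has variance at least $c/k$, and $EV_n\ge c$.

This settles continuous kernels, the case $s>1$, and the case where $\rho$ is bounded below. From now on the kernel is a box kernel and $\rho$ is small.

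*The case $s<1$.* Take $J=1$, $\delta=\rho^{s/(1+s)}$ and $M=\lfloor\eta k\delta\rfloor$. Since $k\delta=N\delta^{-1/s}$ and $N$ is large, $M\ge8$ and both (T1) and (4.10) hold. Then (4.13) gives
$$EV_n\ge(c\eta^{1/2}-C\eta^{2/3})\,\delta\ge c\rho^{s/(1+s)}.$$

*The case $s=1$.* Use (T2), with $M=\lfloor c_1N\rfloor$ and $J=\lfloor\frac14\log_4(1/\rho)\rfloor$. Then $M_J/k\le\rho^{3/4}$ and $\delta_J=4^{1-J}J^{-1/2}\ge\rho^{1/4}J^{-1/2}$, so (4.10) holds. Now (4.13) gives
$$EV_n\ge(cJ^{3/4}-C)\rho^{1/2}\ge c\rho^{1/2}\log^{3/4}(e/\rho).$$

Hence $EV_n\ge c\,v(N/k)$ in all cases.

(f) *The total error.* Jensen's inequality, conditionally on the design, gives $E\sup_S|\overline m-m|\le ER_n$. Therefore $EV_n\le2ER_n$.

Finally, let $m(x)=\min(1,\|x\|^b)$. It suffices to show that $E\overline m(0)\ge ch^b$. If $k\le\sqrt n$, then $\ell\asymp\log n$, and (H1) shows that $B(0,ch)$ contains no observation with probability at least $1/2$. If $k>\sqrt n$, then Lemma 4 applies. On its event, $D(0)\ge ck$ and each weight is at most $C\ell$. By (4.1), the mean count of $B(0,h_0/2)$ is at most $Cke^{-c\ell}$. So, with probability at least $1/2$, at least half of the total weight lies outside this ball. In both cases $E\overline m(0)\ge ch^b$. □

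## 5. Consequences and potential extensions

**Corollary 8.** *Under the conditions of Theorem 2, suppose that $k/n\to0$, and put $\kappa=(1+1/p)/s$.*

(i) *$R_n\to0$ in probability if and only if $k/(\log n)^\kappa\to\infty$. If $\kappa\ge1$, the convergence is then almost complete, that is, $\sum_nP(R_n>\varepsilon)<\infty$ for every $\varepsilon>0$.*

(ii) *When $\mathbf Z$ ranges over all $S$-valued random variables, possibly depending on the sample,*
$$\sup_{\mathbf Z}E|\widehat m(\mathbf Z)-\overline m(\mathbf Z)|\asymp v(N/k).$$

**Proof.** Since $R_n$ is bounded, Theorem 2 shows that $R_n\to0$ in probability if and only if $N/k\to0$. Treating $k\le\sqrt n$ and $k>\sqrt n$ separately, one sees that this is the stated condition. For almost complete convergence, take $z=N+2\log n$ in Theorem 1. For (ii), the lower bounds on $EV_n$ were proved on finite subsets of $S$, so $\mathbf Z$ can be taken to be a maximizer on such a subset. □

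On the Cameron–Martin ball, $\kappa=3/2$ in (A) and $\kappa=(2\alpha+2)/(2\alpha+1)$ in (B). Both exceed one, so the finite-dimensional condition $k/\log n\to\infty$ is not sufficient there. For that ball in (A), with $b=1$, the stochastic error falls to the level $h$ of the bias when $k$ reaches order $(\log n)^{5/2}$ with a continuous kernel, and order $(\log n)^{5/2}(\log\log n)^{3/2}$ with a box kernel.

Part (ii) concerns the two-stage procedures that motivate Corollary 4 of Kudraszow and Vieu (2013). When a second stage selects a curve from the data, for instance by maximizing $\widehat m$, it gives the exact worst-case stochastic error at that curve. For $s\le1$, this is a reason to prefer continuous kernels.

Two questions remain open. For sets of positive probability we have only the upper bound of Theorem 1, and a matching lower bound would require the law of the time of largest deviation from a rough centre. For fractional Brownian motion on an interval, our argument would need an analogue of Lemma 5.
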